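\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\sstr}{sstr}
\DeclareMathOperator{\dn}{dn}
\newcommand{\powset}{\mathcal{P}}

\title{Shattering Extremal Systems and Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
The study of shattering goes back to the lemma of Sauer, Shelah, and Vapnik and Chervonenkis \cite{Sauer,Shelah,VC}. A sharper form of that lemma is the \emph{Sandwich theorem} \cite{Pajor,BLR,BR}: the size of a system lies between the number of sets it strongly shatters and the number of sets it shatters.

The basic fact about these two bounds is that if either one is attained, then every shattered set is strongly shattered \cite{BR,BCDK}. The systems for which this happens are called \emph{shattering extremal}. They are the lopsided sets of Lawrence \cite{Law}, and they appear in learning theory as extremal or ample classes \cite{MW,Guan}. Moran's thesis \cite{Moran} builds their theory on the Sandwich theorem and its equality case (Theorems 3.3 and 3.10 there). We take these two statements together as its main theorem.

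Three methods have been applied to this theorem. The first is induction on the coordinates. It is used in \cite{Moran}, and the shortest account of the equality case that we have found, by Guan \cite[Section 2, (F1)]{Guan}, is of this kind. The second orders the coordinates and replaces the system by a downward closed one, through shifting, order shattering or standard monomials \cite{BR,ARS,RM,SY}. The third is linear algebra, used for the upper bound by Frankl and Pach, Gurvits, and Smolensky \cite{FP,Gurvits,Smolensky}; see also \cite{CF}. The work closest to ours is that of Moran and Rashtchian \cite{MR}. They prove both inequalities with polynomials, and refer to \cite{Moran} for the equality case.

\subsection{Our results}
We derive the whole theorem from one observation: \emph{modulo $2$, a cube vanishes under every projection that forgets one of its dimensions}. Choose one cube in the system for each strongly shattered set. The observation shows that these cubes are linearly independent, and this is the lower bound. When the bound is attained they form a basis, and the same observation shows that every shattered set is strongly shattered. Taking complements gives the rest. The proof, in Section \ref{sec:ineq}, uses no induction, no ordering of the coordinates and no polynomials.

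The independence of such cubes is known: it follows from \cite[Lemma 5.2]{MR}, and our argument for it is a transposed form of \cite[Lemma 3.1(2)]{MR}. Passing to the complement is also standard. The step that we believe to be new is the parity proof of the equality case, which lets a single lemma serve for the entire theorem.

Section \ref{sec:comm} is a supplement, on which the main proof does not depend. It gives short proofs of the characterizations in \cite{Moran} by Boolean operators and by shifting operators.

\section{Shattering extremal systems}
We recall the terminology of \cite{Moran}, along with the standard facts about complements.

\subsection{Basic definitions}
Fix a finite set $X$. A \textbf{system} is a set $S\subseteq\{0,1\}^X$, possibly empty, and its \textbf{complement} is $\neg S=\{0,1\}^X-S$. For functions $f,g$ with disjoint domains, $f\star g$ is their common extension to the union of the domains. For $Y\subseteq X$, a \textbf{$Y$-cube} is a set $\{f\star g: f\in\{0,1\}^Y\}$, where $g\in\{0,1\}^{X-Y}$ is fixed.

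\begin{definition}[Shatters and strongly shatters]
Let $Y\subseteq X$, let $f$ range over $\{0,1\}^Y$ and let $g$ range over $\{0,1\}^{X-Y}$.
\begin{itemize}
\item $S$ \textbf{shatters} $Y$ if $(\forall f)(\exists g): f\star g\in S$.
\item $S$ \textbf{strongly shatters} $Y$ if $(\exists g)(\forall f): f\star g\in S$, that is, if $S$ contains a $Y$-cube.
\end{itemize}
The families of such sets $Y$ are denoted $\str(S)$ and $\sstr(S)$, respectively. Clearly $\sstr(S)\subseteq\str(S)$. If the two are equal, $S$ is \textbf{shattering extremal} (SE).
\end{definition}

\begin{definition}[Lopsided systems]
$S$ is \textbf{lopsided} if each $Y\subseteq X$ satisfies exactly one of $Y\in\sstr(S)$ and $X-Y\in\sstr(\neg S)$. It is \textbf{dual lopsided} if the same holds with $\str$ in both places.
\end{definition}

\subsection{Complements and lopsidedness}
Negating the formula that defines shattering gives, for all $S$ and $Y$,
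\begin{equation}\label{eq:neg}
Y\notin\str(S)\iff X-Y\in\sstr(\neg S).
\end{equation}

\begin{lemma}[{\cite[Theorem 2.12]{Moran}}]\label{lem:lop}
The four conditions ``$S$ is SE'', ``$\neg S$ is SE'', ``$S$ is lopsided'' and ``$S$ is dual lopsided'' are equivalent.
\end{lemma}
\begin{proof}
By \eqref{eq:neg}, lopsidedness says that $Y\in\sstr(S)\iff Y\in\str(S)$ for all $Y$. By \eqref{eq:neg} applied to $\neg S$ and $X-Y$, dual lopsidedness says the same. Finally, the definition of lopsidedness is symmetric in $S$ and $\neg S$.
\end{proof}

\section{Inequalities}\label{sec:ineq}
Here is the main theorem.

\begin{theorem}[{\cite[Theorems 3.3 and 3.10]{Moran}}]\label{thm:main}
Every system $S$ satisfies
\[
|\sstr(S)|\le |S|\le|\str(S)|.
\]
Moreover, these three conditions are equivalent:
\begin{enumerate}
\item $\sstr(S)=\str(S)$;
\item $|\sstr(S)|=|S|$;
\item $|S|=|\str(S)|$.
\end{enumerate}
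\end{theorem}

\subsection{Cubes modulo 2}
The subsets of a finite set $A$, added by symmetric difference, form a vector space $\powset(A)$ of dimension $|A|$ over $\mathbb{F}_2$.

\begin{definition}[Projection modulo 2]
For $Z\subseteq X$, let $\pi_Z:\powset(\{0,1\}^X)\to\powset(\{0,1\}^Z)$ be the linear map with $\pi_Z(\{v\})=\{v|_Z\}$. Thus $\pi_Z(T)$ consists of the patterns on $Z$ that have an odd number of extensions in $T$.
\end{definition}

\begin{lemma}[Parity]\label{lem:parity}
Let $C$ be a $Y$-cube. Then $\pi_Z(C)=\emptyset$ if $Y\not\subseteq Z$, and $\pi_Z(C)\neq\emptyset$ if $Y=Z$.
\end{lemma}
\begin{proof}
Flipping a fixed coordinate of $Y-Z$ pairs off the vertices of $C$ without changing their patterns on $Z$. If $Y=Z$, each pattern occurs exactly once.
\end{proof}

\subsection{The Sandwich theorem and its equality case}
\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $Y\in\sstr(S)$ choose a $Y$-cube $C_Y\subseteq S$.

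\emph{The lower bound.} Given a nonempty $\mathcal{F}\subseteq\sstr(S)$, let $Z$ be an inclusion-minimal member of $\mathcal{F}$. By Lemma \ref{lem:parity},
\[
\pi_Z\Big(\sum_{Y\in\mathcal{F}}C_Y\Big)=\pi_Z(C_Z)\neq\emptyset.
\]
So the cubes $C_Y$ are linearly independent in $\powset(S)$, and $|\sstr(S)|\le|S|$.

\emph{$2\Rightarrow1$.} If $|\sstr(S)|=|S|$, the cubes $C_Y$ form a basis of $\powset(S)$. Let $Z\in\str(S)$. Every pattern on $Z$ extends to a vertex of $S$, so $\pi_Z$ maps $\powset(S)$ onto $\powset(\{0,1\}^Z)$, a space of dimension $2^{|Z|}$. Hence $\pi_Z(C_Y)\neq\emptyset$ for at least $2^{|Z|}$ sets $Y\in\sstr(S)$. By Lemma \ref{lem:parity} these are subsets of $Z$, so they are all the subsets of $Z$. In particular $Z\in\sstr(S)$.

\emph{The upper bound and $3\Rightarrow1$.} By \eqref{eq:neg}, $|\str(S)|+|\sstr(\neg S)|=2^{|X|}=|S|+|\neg S|$, so
\[
|\str(S)|-|S|=|\neg S|-|\sstr(\neg S)|.
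\]
By the two steps above, applied to $\neg S$, the right side is nonnegative and vanishes only if $\neg S$ is SE. In that case $S$ is SE by Lemma \ref{lem:lop}.

Finally, the two bounds show that 1 implies 2 and 3.
\end{proof}

\begin{remark}
The argument also applies when the lower bound is missed by $\delta=|S|-|\sstr(S)|$. Extend the cubes $C_Y$ to a basis of $\powset(S)$ by $\delta$ further vectors, and project to a shattered set $Z$. This gives $2^{|Z|}\le\delta+|\sstr(S)\cap\powset(Z)|$. So \emph{at most $\delta$ subsets of a shattered set fail to be strongly shattered}. Equality holds when $S$ consists of the vertices of even weight and $|Z|=|X|-1$, since then $\sstr(S)=\{\emptyset\}$ and $\delta=2^{|Z|}-1$.
\end{remark}

\subsection{Comparison with earlier proofs}
The inductive proofs split $S$ along a coordinate into two smaller systems, and inject the shattered sets of both into those of $S$. One induction gives the upper bound. A second pass through the coordinates shows that the smaller systems inherit equality, and follows a shattered set down to a cube. Guan's short argument \cite{Guan} is this second pass, with the upper bound quoted. The proof above needs neither pass, and it does not need to know that extremality is inherited by smaller systems.

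The proofs by ordering build a downward closed family from $S$, show that it has $|S|$ members, and compare it with $\str(S)$ and $\sstr(S)$. For the equality case the ordering is then varied, as in \cite{RM}. The proof above uses only the cubes supplied by the definition of $\sstr(S)$, and any choice of them works.

The polynomial proof \cite{MR} has an independence argument for one bound and an inductive spanning argument for the other, and it does not treat equality. Here Lemma \ref{lem:parity} gives both bounds and both equality cases, and the only outside tool is the dimension of a vector space.

\section{Commutativity}\label{sec:comm}
The two theorems below are Theorem 5.10 of \cite{Moran}, and Theorems 6.4 and 6.12 of \cite{Moran} combined. The idea of reading the operators as quantifiers comes from that thesis. Applying it directly removes the need for case checks in dimension two, and for showing that the operators preserve extremality.

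\subsection{Boolean operators}
For $W\subseteq X$ and $w\in\{0,1\}^W$, the \textbf{restriction} $S_w$ is the system $\{u\in\{0,1\}^{X-W}:u\star w\in S\}$. The \textbf{Boolean operators} $\mathrm{I}_W$ and $\mathrm{U}_W$ send $S$ to $\bigcap_wS_w$ and $\bigcup_wS_w$, respectively, where $w$ ranges over $\{0,1\}^W$.

\begin{theorem}[\cite{BCDK,Moran}]
$S$ is SE if and only if $\mathrm{I}_Y(\mathrm{U}_Z(S))=\mathrm{U}_Z(\mathrm{I}_Y(S))$ for all disjoint $Y,Z\subseteq X$.
\end{theorem}
\begin{proof}
A vertex $w\in\{0,1\}^{X-Y-Z}$ belongs to the left side exactly when $S_w$ shatters $Y$, and to the right side exactly when $S_w$ strongly shatters $Y$. So the condition says that all restrictions of $S$, including $S$ itself, are SE.

It remains to show that if $S$ is SE, then so are the two restrictions $S_0,S_1$ obtained by fixing one coordinate $x$. This is a standard count. Let $Y\in\sstr(S)$. If $x\notin Y$, then one of $S_0,S_1$ strongly shatters $Y$. If $x\in Y$, then both strongly shatter $Y-\{x\}$. Therefore
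\begin{align*}
|S|=|\sstr(S)|&\le|\sstr(S_0)\cup\sstr(S_1)|+|\sstr(S_0)\cap\sstr(S_1)|\\
&=|\sstr(S_0)|+|\sstr(S_1)|\le|S_0|+|S_1|=|S|.
\end{align*}
So both restrictions attain the lower bound of Theorem \ref{thm:main}, and both are SE.
\end{proof}

\subsection{Shifting operators}
Write $v[x\leftarrow a]$ for $v$ with coordinate $x$ set to $a$. The \textbf{down-shift} $\dn_x(S)$ is obtained by replacing each $v\in S$ with $v[x\leftarrow0]$ whenever the latter is not in $S$. A \textbf{full shift} of $S$ is a system $\dn_{x_1}(\cdots\dn_{x_n}(S)\cdots)$, where $x_1,\dots,x_n$ is an ordering of $X$.

\begin{theorem}[\cite{BR,BCDK,Moran}]
Let $v$ be the characteristic vector of $Y\subseteq X$. Then:
\begin{enumerate}
\item $Y\in\str(S)$ if and only if $v$ belongs to some full shift of $S$;
\item $Y\in\sstr(S)$ if and only if $v$ belongs to every full shift of $S$.
\end{enumerate}
Consequently, $S$ is SE if and only if all its full shifts coincide.
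\end{theorem}
\begin{proof}
For any system $T$ and vertex $u$, the definition gives
\[
u\in\dn_x(T)\iff(\mathsf{Q}\,a\in\{0,1\}):u[x\leftarrow a]\in T,
\]
where $\mathsf{Q}$ is $\forall$ if $u(x)=1$ and $\exists$ if $u(x)=0$. The substitution leaves the other coordinates unchanged, so repeating it gives
\[
v\in\dn_{x_1}(\cdots\dn_{x_n}(S)\cdots)\iff(\mathsf{Q}_1a_1)\cdots(\mathsf{Q}_na_n):(x_i\mapsto a_i)\in S,
\]
where $\mathsf{Q}_i$ is $\forall$ if $x_i\in Y$ and $\exists$ otherwise. Changing the ordering only permutes the quantifiers. Like quantifiers commute, and $\exists\forall$ implies $\forall\exists$. So the weakest of these sentences has $Y$ first, and it says that $S$ shatters $Y$. The strongest has $Y$ last, and it says that $S$ strongly shatters $Y$. This proves 1 and 2. The last claim follows because the full shifts coincide exactly when their union equals their intersection.
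\end{proof}

\end{document}
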